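# Nearly Minimax Confidence Sets of Near-Optimal Policies for Finite-Horizon Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker who uses a simulated Markov decision process (MDP) may want all the policies that could be optimal, with an assurance that each of them is safe to follow. We determine how much simulation this takes. Consider a non-stationary MDP with $T\ge16$ epochs, $S\ge16$ states, $A\ge2$ actions, and rewards in $[0,1]$, simulated $N$ times at every epoch, state, and action. We seek a set of policies, of any shape, that with probability $1-\alpha$ contains all optimal policies and only $\epsilon$-optimal ones. For $\epsilon\le1$ and $\alpha\le1/4$, the necessary and sufficient sample size is, up to logarithmic factors,

$$N\asymp\frac{T^3}{\epsilon^2}+\min\left\{\Big(\frac{S^3T^7}{\epsilon^4}\Big)^{1/5},\ \frac{T^5}{\epsilon^2}\right\}.$$

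The first term is the known cost of finding one near-optimal policy. The second dominates once $S$ exceeds $T^{8/3}/\epsilon^2$. A simple rule attains the rate: let the decision maker move each estimated reward within an error bar, and solve the estimated model again.

*Key words:* Markov decision processes, simulation, statistical multiple comparisons, confidence sets, sample complexity

## 1. Introduction

A simulation study seldom identifies the optimal policy of an MDP. Many policies usually remain compatible with the data, and the decision maker (DM) may have good reasons to prefer one of them. Marrero, Lavieri, Tewari, Sussman, and Hayward (henceforth Marrero et al.) therefore propose reporting the actions that cannot be statistically distinguished from the best one. They estimate action values by simulation-based backwards induction (SBBI) and run a multiple comparison at each state and epoch.

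Such a report should have two properties. It should not discard an optimal way to act, and every way of acting that it retains should be nearly optimal. For a single decision, simultaneous confidence intervals provide both. For a sequence of decisions, small losses can accumulate. Moreover, the DM chooses among $A^{ST}$ policies after seeing the data, and may favor one that exploits the simulation error.

We ask how many observations are needed to provide both properties when the form of the report is unrestricted.

### 1.1. Flexibility in Medical Decision Making

In the hypertension application of Marrero et al., a clinician may prefer fewer medications for reasons outside the model. Our method lets the clinician express this preference by adjusting the rewards. Each adjustment is limited by the simulation error of the corresponding treatment. The guarantee covers all such adjustments at once, including those chosen after inspecting the results.

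### 1.2. Contributions

1. **We construct a confidence set for the optimal policies and bound the loss of all its members.** The bound holds once $N$ exceeds $T^3$ by a logarithmic factor. It allows ties and needs no gap or monotonicity assumption (Theorem 1).
2. **We prove a matching lower bound for sets of any shape.** It applies to every procedure that uses $N\ge T^3$ observations per epoch, state, and action, even when the rewards are known (Theorem 2).
3. **We identify when flexibility requires additional simulation.** Under the conditions in the abstract, and up to logarithmic factors, the sample size has three regimes (Corollary 1).

| Number of states | Observations per epoch, state, and action |
|---|---|
| $S\le T^{8/3}/\epsilon^2$ | $T^3/\epsilon^2$ |
| $T^{8/3}/\epsilon^2\le S\le T^6/\epsilon^2$ | $(S^3T^7/\epsilon^4)^{1/5}$ |
| $S\ge T^6/\epsilon^2$ | $T^5/\epsilon^2$ |

### 1.3. Organization of the Paper

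Section 2 discusses earlier work. Sections 3 and 4 define the model and the problem. Section 5 gives the method and the main results, and Section 6 concludes. All proofs are in Appendix A.

## 2. Literature Review

Three lines of research are relevant: (1) set-valued decision support, (2) confidence sets for the best alternative, and (3) the sample complexity of MDPs.

Fard and Pineau (2011) and Tang et al. (2020) construct action sets with a guaranteed worst-case value. Song and Marrero (2026) certify such sets over a given family of models. Marrero et al. define their sets through statistical significance and study coverage asymptotically, one state and epoch at a time. We adopt their statistical viewpoint and sampling design, but study whole policies and minimax sample sizes.

Selecting a subset that contains the best alternative is a classical problem (Gupta 1965). Ertefaie et al. (2016) do so for two-stage treatment regimes. Rai (2019), Molitor (2026), and Fuentes-Vicente et al. (2026) construct sets that cover optimal policies or treatments. To our knowledge, this literature does not determine the joint effect of the horizon and the number of states.

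One $\epsilon$-optimal policy can be found with $\tilde O(T^3/\epsilon^2)$ observations per epoch, state, and action (Li et al. 2024). The closest work to ours is by Yin et al. (2021). Translated to our sampling design, their results evaluate all deterministic policies with leading sample size $\tilde O(ST^3/\epsilon^2)$. They also show that $\tilde O(T^3/\epsilon^2)$ suffices for the policies within $\sqrt T/S$ of the empirical optimum. This gives a confidence set at the cost of one policy when $S\lesssim\sqrt T/\epsilon$. We show that the threshold is $T^{8/3}/\epsilon^2$ and find the rate beyond it.

Yin and Wang (2021) obtain related bounds for stationary transitions. Their lower bound for evaluating all policies does not apply to a confidence set, which may discard most of them. In discounted models, Agarwal et al. (2020) show that empirical suboptimality is amplified by at most the effective horizon. This is the mechanism behind the $T^5$ branch of our upper bound. Zurek and Chen (2026) obtain the sharp rate for policies within $O(1/N)$ of the empirical optimum, a class that need not contain an optimal policy.

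Our upper bound uses the total variance argument of Azar et al. (2013), chaining (Dudley 1967), and a many-state version of the absorbing-state device of Agarwal et al. (2020). Random reward perturbations appear in Osband et al. (2016) and Li et al. (2024), whereas ours are arbitrary and may depend on the data. Our lower bound uses moment matching for the absolute value (Lepski et al. 1999, Cai and Low 2011), waiting states (Domingues et al. 2021), and random lists in the spirit of Bloom (1970).

## 3. Overview and Background

### 3.1. Markov Decision Processes

We use the following notation.

- $x=(t,s,a)$: a triple with epoch $t\in\{1,\dots,T\}$, state $s\in\{1,\dots,S\}$, and action $a\in\{1,\dots,A\}$.
- $r_x$: the mean of the reward at $x$. Rewards lie in $[0,1]$ and are not discounted.
- $P_x$: the distribution of the next state. We write $P_xf$ for the mean of a function $f$ under it.

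The optimal values satisfy $v_{T+1}=0$ and

$$Q_t(s,a)=r_x+P_xv_{t+1},\qquad v_t(s)=\max_aQ_t(s,a).$$

A policy $\pi$ assigns an action $\pi_t(s)$ to every pair $(t,s)$ and has value $v^\pi$. It is *optimal* if it attains the maximum at every pair. Its *loss* is $\max_{t,s}[v_t(s)-v^\pi_t(s)]$.

### 3.2. Simulation-Based Backwards Induction

At each triple we observe $N$ independent draws of the reward and next state, independently across triples. Let $\hat r_x$ be the mean observed reward and $\hat P_x$ the empirical distribution of the next state. SBBI computes $\hat v_{T+1}=0$ and

$$\hat v_t(s)=\max_a\{\hat r_x+\hat P_x\hat v_{t+1}\}.$$

Let $\hat\sigma_x$ be the standard deviation of $\hat v_{t+1}$ under $\hat P_x$. Throughout, $c$ and $C$ denote positive universal constants that may change between occurrences.

## 4. Confidence Sets of Near-Optimal Policies

**Definition 1.** A procedure, possibly randomized, maps the observations to a set $\mathcal C$ of policies. It is *$(\epsilon,\alpha)$-valid* if, in every MDP with the given $T$, $S$, and $A$, the following hold together with probability at least $1-\alpha$:

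(i) $\mathcal C$ contains every optimal policy;

(ii) every policy in $\mathcal C$ has loss at most $\epsilon$.

Sets of actions, one for each $(t,s)$, are the special case in which $\mathcal C$ is a Cartesian product. The definition imposes no such structure and no limit on computation.

## 5. Solution Approach

Let $\ell=2\log(10SATN/\alpha)$.

**Algorithm 1 (SBBI with adjustable rewards).**

1. Run SBBI and compute $\hat\sigma_x$ for all $x$.
2. Set the half-widths $\hat w_x=4(1+\hat\sigma_x)\sqrt{\ell/N}$.
3. Return the set $\mathcal C$ of policies that are optimal for transitions $\hat P$ and rewards $\hat r+u$, for some $u$ with $|u_x|\le\hat w_x$ at all $x$.

The set need not be listed. Once the DM chooses $u$, one backwards induction produces a member.

Whether a given policy $\pi$, such as a clinical guideline, belongs to $\mathcal C$ is a linear feasibility problem. It belongs exactly when some $f$ with $f_{T+1}=0$ makes the residual $f_t(s)-\hat r_x-\hat P_xf_{t+1}$ at least $-\hat w_x$ for all $x$, and at most $\hat w_x$ when $a=\pi_t(s)$. For necessity, take $f$ to be the adjusted optimal value. For sufficiency, let $u_x$ be the residual when $a=\pi_t(s)$ and $-\hat w_x$ otherwise.

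### 5.1. Finite Sample Properties of the Algorithm

Define

$$\Psi(N)=\sqrt{\frac{T^3}{N}}+\min\left\{\frac{S^{3/4}T^{7/4}}{N^{5/4}},\ \sqrt{\frac{T^5}{N}}\right\}.$$

**Theorem 1.** *There is a universal constant $C_0$ such that, for $\alpha\in(0,1)$ and $N\ge C_0T^3\ell$, Algorithm 1 is $(C\ell^{3/2}\Psi(N),\alpha)$-valid.*

The proof, in Appendix A.1, separates the effects of the adjustments by the number $L$ of epochs over which they propagate. Put $\kappa=\sqrt{ST/N}$. Up to a common factor of about $T/\sqrt N$, the additional loss at scale $L$ obeys two bounds. Counting the possible value functions gives $\kappa^2/\sqrt L$, and a variance estimate gives $\kappa\sqrt L$. They meet at $L=\kappa$, which explains the exponent $3/4$.

### 5.2. Limits of All Procedures

**Theorem 2.** *Let $S,T\ge16$, $A\ge2$, $\alpha\le1/4$, and $N\ge T^3$. Every $(\epsilon,\alpha)$-valid procedure satisfies*

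$$\epsilon\ge c\,\Psi(N)/\log^{11}(ST).$$

*This remains true if the rewards are known and $\mathcal C$ is only required to contain one optimal policy.*

The proof, in Appendix A.2, constructs two MDPs that produce the same observations. In both, the DM may repeatedly pay to search for a better option. In the second MDP, searching soon pays off. When its optimal policy is used in the first, it keeps paying and rejects almost every option it is offered. Coverage forces this policy into the set.

**Corollary 1.** *Let $S,T\ge16$, $A\ge2$, $\alpha\in(0,1/4]$, and $\epsilon\in(0,1]$. Let $N^*\ge1$ be the least sample size that admits an $(\epsilon,\alpha)$-valid procedure, and put*

$$n_\epsilon=\frac{T^3}{\epsilon^2}+\min\left\{\Big(\frac{S^3T^7}{\epsilon^4}\Big)^{1/5},\frac{T^5}{\epsilon^2}\right\}.$$

*Then $c\,n_\epsilon/\log^{22}(ST)\le N^*\le C\,n_\epsilon\log^3(SAT/(\alpha\epsilon))$.*

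## 6. Conclusions

We have determined, up to logarithmic factors, the cost of reporting all optimal policies and only near-optimal ones under equal sampling. With at most $T^{8/3}/\epsilon^2$ states, the DM can be given this flexibility at essentially the cost of one recommendation. With more states, every procedure pays an additional factor, which grows to $T^2$.

The characterization covers $\epsilon\le1$, and we have not optimized constants or logarithms. Theorem 2 does not cover procedures that decide adaptively where to simulate. Their sample complexity remains open.

## References

Agarwal A, Kakade S, Yang LF (2020) Model-based reinforcement learning with a generative model is minimax optimal. *COLT*.

Azar MG, Munos R, Kappen HJ (2013) Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning* 91.

Bloom BH (1970) Space/time trade-offs in hash coding with allowable errors. *Communications of the ACM* 13.

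Cai TT, Low MG (2011) Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39.

Domingues OD, Ménard P, Kaufmann E, Valko M (2021) Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. *ALT*.

Dudley RM (1967) The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *Journal of Functional Analysis* 1.

Ertefaie A, Wu T, Lynch KG, Nahum-Shani I (2016) Identifying a set that contains the best dynamic treatment regimes. *Biostatistics* 17.

Fard MM, Pineau J (2011) Non-deterministic policies in Markovian decision processes. *Journal of Artificial Intelligence Research* 40.

Fuentes-Vicente L, Even M, Dormion G, Chambaz A, Shalit U, Josse J (2026) Set-valued policy learning. arXiv:2605.19830.

Gupta SS (1965) On some multiple decision (selection and ranking) rules. *Technometrics* 7.

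Lepski O, Nemirovski A, Spokoiny V (1999) On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.

Li G, Wei Y, Chi Y, Chen Y (2024) Breaking the sample size barrier in model-based reinforcement learning with a generative model. *Operations Research* 72.

Marrero WJ, Lavieri MS, Tewari A, Sussman JB, Hayward RA. Data-driven ranges of near-optimal actions for finite Markov decision processes. Working paper.

Maurer A, Pontil M (2009) Empirical Bernstein bounds and sample variance penalization. *COLT*.

Molitor D (2026) Anytime-valid optimal policy identification. arXiv:2606.17515.

Osband I, Van Roy B, Wen Z (2016) Generalization and exploration via randomized value functions. *ICML*.

Rai Y (2019) Statistical inference for treatment assignment policies. Working paper.

Song ZH, Marrero W (2026) Flexible near-optimal policies under model uncertainty. arXiv:2611.38300.

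Tang S, Modi A, Sjoding MW, Wiens J (2020) Clinician-in-the-loop decision making: Reinforcement learning with near-optimal set-valued policies. *ICML*.

Yin M, Bai Y, Wang YX (2021) Near-optimal provable uniform convergence in offline policy evaluation for reinforcement learning. *AISTATS*.

Yin M, Wang YX (2021) Optimal uniform OPE and model-based offline reinforcement learning in time-homogeneous, reward-free and task-agnostic settings. *NeurIPS*.

Zurek M, Chen Y (2026) Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566.

## Appendix A: Proofs of Analytical Results

### A.1. Proofs of Section 5.1

Put $\iota=\sqrt{\ell/N}$. By assumption, $T^{3/2}\iota\le C_0^{-1/2}$, and we take $C_0$ sufficiently large. All norms are maximum norms.

An *array* is a collection $f=(f_t(s))_{t\le T+1,\,s\le S}$. For $x=(t,s,a)$, write

$$e_x(f)=|(\hat P_x-P_x)f_{t+1}|,\qquad V_x(f)=\operatorname{Var}_{P_x}(f_{t+1}).$$

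The following quantities are nonrandom:

$$\sigma_x^2=V_x(v),\qquad \Delta_x=v_t(s)-Q_t(s,a),\qquad w_x=10(1+\sigma_x)\iota,\qquad W=50T\iota.$$

Given a policy and a starting pair $(t_0,s_0)$, let $\mathbb E$ and $\hat{\mathbb E}$ denote expectations over the trajectory $x_t=(t,s_t,a_t)$ under $P$ and $\hat P$, with the observations held fixed. Sums along a trajectory run from $t_0$ to $T$.

The proof of Theorem 1 uses three lemmas.

**Lemma 1.** *Let $\xi_x=r_x-\hat r_x+(P_x-\hat P_x)v_{t+1}$. With probability at least $1-6SATe^{-\ell}$, all $x$ satisfy $|\xi_x|\le\hat w_x$ and $|\xi_x|+\hat w_x\le w_x$, and all policies and starting pairs satisfy*

$$\mathbb E\sum_tw_{x_t}^2\le W^2,\qquad\hat{\mathbb E}\sum_tw_{x_t}^2\le W^2.\tag{1}$$

*Proof.* Since $0\le P_xv_{t+1}\le v_t(s)\le T$, telescoping gives

$$\mathbb E\sum_t\sigma_{x_t}^2\le\mathbb E\sum_t\big[v_t(s_t)^2-(P_{x_t}v_{t+1})^2\big]\le2T\,\mathbb E\sum_t\big[v_t(s_t)-P_{x_t}v_{t+1}\big]\le2T^2.$$

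Likewise, $\hat{\mathbb E}\sum_t\hat\sigma_{x_t}^2\le2T^2$.

We use Theorem 10 of Maurer and Pontil (2009). For $N$ iid variables in $[0,1]$, the square root of the unbiased sample variance is within $\sqrt{2\ell/(N-1)}$ of the standard deviation, with probability at least $1-2e^{-\ell}$. Let $\tilde\sigma_x$ be the standard deviation of $v_{t+1}$ under $\hat P_x$. That theorem and the inequalities of Hoeffding and Bernstein give, with the stated probability and for all $x$,

$$|\tilde\sigma_x-\sigma_x|\le3T\iota\le\tfrac12,\qquad|\xi_x|\le\iota/\sqrt2+\sqrt2\sigma_x\iota+T\iota^2\le2(1+\sigma_x)\iota.$$

By the definition of $\xi$,

$$Q_t(s,a)=\hat r_x+\xi_x+\hat P_xv_{t+1}.\tag{2}$$

Thus $v$ is the optimal value for $(\hat P,\hat r+\xi)$. Put $z=\|v-\hat v\|$, so that $|\tilde\sigma_x-\hat\sigma_x|\le z$. Maximizing over policies and starting pairs and using Cauchy–Schwarz,

$$z\le\max\hat{\mathbb E}\sum_t|\xi_{x_t}|\le2\iota\big(\tfrac32T+\sqrt{2T^3}+Tz\big).$$

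Hence $z\le1/2$ and $|\sigma_x-\hat\sigma_x|\le1$. The quantities $1+\sigma_x$ and $1+\hat\sigma_x$ are therefore within a factor of two, which gives the two pointwise claims. Finally, $w_x^2\le800\iota^2(1+\min\{\sigma_x^2,\hat\sigma_x^2\})$ gives (1). □

**Lemma 2.** *With probability at least $1-5S^2ATe^{-\ell}$, all triples $x$ and arrays $f$ satisfy*

$$e_x(f)\le C\ell\sqrt{SV_x(f)/N}+C\ell\|f\|/N.$$

*Proof.* Fix $x$ and write $p=P_x$ and $\hat p=\hat P_x$. Let $J=\{j:p_j<1/(NS)\}$, so that $p(J)\le1/N$.

For a fixed set $G$ of states, $(\sqrt{\hat p(G)}-\sqrt{p(G)})^2\le\ell/N$ with probability at least $1-2e^{-\ell}$. This follows from Chernoff's bound, because relative entropy dominates squared Hellinger distance. Applied to $J$ and to each single state, it gives

$$\hat p(J)\le4\ell/N,\qquad(\hat p_j-p_j)^2\le2\ell(\hat p_j+p_j)/N.$$

The quantity $S^{-1}\sum_{j\notin J}\hat p_j/p_j$ is a sum of $N$ independent variables in $[0,1]$ with total mean at most one. Its exponential has mean at most $e^2$, so it is at most $\ell+2$ with probability at least $1-e^{-\ell}$. Consequently,

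$$\sum_{j\notin J}(\hat p_j-p_j)^2/p_j\le C\ell^2S/N.$$

Now write $e_x(f)=|\sum_j(\hat p_j-p_j)(f_{t+1}(j)-pf_{t+1})|$. Apply Cauchy–Schwarz outside $J$, and bound the terms in $J$ by $10\ell\|f\|/N$ in total. A union bound over $x$ finishes the proof. □

Call a random array *adapted* if each $f_{t+1}$ depends only on observations from epochs after $t$.

**Lemma 3.** *Fix an integer $q\ge1$, a number $b>0$, and $0<\lambda\le\min\{N,1/(2b)\}$. Let $\mathcal F$ be a union of at most $e^{q\ell}$ families $\{f^z:z\in[-1,1]^q\}$ of adapted arrays, each satisfying $\|f^z-f^{z'}\|\le2\|z-z'\|$. With probability at least $1-e^{-\ell}$, every $f\in\mathcal F$ with $\|f\|\le b$ and every set $I$ of at most $q$ triples satisfy*

$$\sum_{x\in I}\big[e_x(f)-\lambda V_x(f)\big]\le\frac{10q\ell}{\lambda N}.$$

*Proof.* Let $\beta=1/(\lambda N)$ and take a $\beta$-net of the cube with at most $e^{q\ell}$ points. Clip the corresponding arrays to $[-b,b]$. This produces at most $e^{2q\ell}$ adapted arrays.

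Fix one such array $g$, a set $I$, and signs $\tau_x$. Then

$$\exp\Big\{N\sum_{x\in I}\big[\lambda\tau_x(\hat P_x-P_x)g_{t+1}-\lambda^2V_x(g)\big]\Big\}$$

has mean at most one. To see this, integrate the observations one epoch at a time, earliest first, conditionally on the later ones, and use $e^y\le1+y+y^2$ for $|y|\le1$.

There are at most $(2SAT+1)^q\le e^{q\ell}$ signed sets. Markov's inequality and a union bound give the claim for all the arrays $g$, with right side $4q\ell/(\lambda N)$.

Each $f$ in the statement is within $2\beta$ of some $g$. Replacing $g$ by $f$ changes $e_x$ by at most $4\beta$ and $\lambda V_x$ by at most $4\lambda b\beta\le2\beta$. The total change is at most $6q/(\lambda N)$. □

**Proof of Theorem 1.** We work on the events of Lemmas 1 and 2 and of at most $4T$ applications of Lemma 3 specified below. None of these events depends on the adjustment, the policy, or the starting pair. Their total failure probability is at most $15S^2ATe^{-\ell}\le\alpha$.

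By (2), the adjustment $u=\xi$ places every optimal policy in $\mathcal C$. It remains to bound the loss.

*Step 1: Reduction to a transition error.* Fix $\pi\in\mathcal C$, an adjustment $u$ for which it is optimal, and a starting pair. Let $D$ be the optimal value of $(\hat P,\hat r+u)$ minus $v$. With $y=u-\xi$, we have $|y_x|\le w_x$, and (2) gives

$$D_t(s)=\max_a\{-\Delta_x+y_x+\hat P_xD_{t+1}\},\qquad D_{T+1}=0.\tag{3}$$

The action $\pi_t(s)$ attains this maximum.

Let $\bar L$ be the least power of two exceeding $T$. Put $b_L=2\sqrt L\,W$ and $b=b_{\bar L}\le1$. Dropping $-\Delta_x$ in (3) bounds $D$ from above. Following a truly optimal policy, along which $\Delta_x=0$, bounds it from below. With (1), these bounds give $\|D\|\le\sqrt T\,W\le b/2$.

For trajectories under $\pi$, define

$$\mathcal E(f)=\mathbb E\sum_te_{x_t}(f),\qquad\mathcal V(f)=\mathbb E\sum_tV_{x_t}(f).$$

Both $\mathcal E$ and $\sqrt{\mathcal V}$ are seminorms. Solving (3) for $\Delta_{x_t}$ and telescoping gives

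$$v_{t_0}(s_0)-v^\pi_{t_0}(s_0)=\mathbb E\sum_t\Delta_{x_t}\le b+\mathcal E(D).\tag{4}$$

Since $\mathcal E(D)\le Tb$, the theorem follows when $S>NT$. From now on, assume $S\le NT$.

*Step 2: Pinning values.* Let $d_t(s)$ be the probability under $P$ and $\pi$ that $s_t=s$. Let $B$ be the set of pairs with $t_0\le t\le T$ and $d_t(s)\ge T/N$. Then $|B|\le N$.

For $L\in\{1,2,4,\dots,\bar L\}$, let $Z_L$ consist of $B$ and all pairs whose epoch $t\le T$ is a multiple of $L$. Define $D^L_{T+1}=0$ and

$$D^L_t(s)=\begin{cases}D_t(s),&(t,s)\in Z_L,\\ \max_a\{-\Delta_x-w_x+\hat P_xD^L_{t+1}\},&\text{otherwise.}\end{cases}\tag{5}$$

Put $h^L=D-D^L$. Backwards induction gives $h^L\ge0$, and $h^L$ vanishes on $Z_L$. Comparing (3) and (5) at $x=(t,s,\pi_t(s))$ gives

$$h^L_t(s)\le2w_x+\hat P_xh^L_{t+1}.\tag{6}$$

Iterate (6) until the next multiple of $L$ or the end of the horizon. By (1) and Cauchy–Schwarz, $\|h^L\|\le b_L$.

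*Step 3: The variance estimate.* We claim that

$$\mathcal V(h^L)\le Cb_L^2.\tag{7}$$

The point is that (7) has no factor for the number $T/L$ of time blocks.

Write $h=h^L$ and take $\lambda=1/(12b_L)$. Apply Lemma 3 with $q=S$ and norm bound $b_L$ to the nonrandom arrays that equal $z\in[-1,1]^S$ at every epoch. Choosing $I$ to select the positive terms at one epoch gives

$$\sum_s\big[e_x(h)-\lambda V_x(h)\big]_+\le\frac{10S\ell}{\lambda N}\quad\text{for each }t,\qquad x=(t,s,\pi_t(s)).$$

Let $e'_x=e_x(h)\mathbb 1\{(t,s)\notin B\}$. Pairs outside $B$ have probability below $T/N$, and $T^2S\ell\le N^2$. Therefore

$$\mathbb E\sum_te'_{x_t}\le\lambda\mathcal V(h)+\frac{10T^2S\ell}{\lambda N^2}\le\lambda\mathcal V(h)+\frac{10}\lambda.\tag{8}$$

Because $h$ vanishes on $B$, (6) gives $h_t(s)\le P_xh_{t+1}+2w_x+e'_x$ at every pair. Together with $0\le h\le b_L$, this implies

$$h_t(s)^2\le(P_xh_{t+1}+2w_x)^2+2b_Le'_x\le\Big(1+\frac1L\Big)(P_xh_{t+1})^2+8Lw_x^2+2b_Le'_x.$$

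Let $H_t=\mathbb E\,h_t(s_t)^2$ and $\phi_t=(1+1/L)^{t\bmod L}\in[1,3]$. We have $\mathbb E(P_{x_t}h_{t+1})^2=H_{t+1}-\mathbb E V_{x_t}(h)$. Also, $(1+1/L)\phi_tH_{t+1}=\phi_{t+1}H_{t+1}$, since $H_{t+1}=0$ when $L$ divides $t+1$. Hence

$$\phi_tH_t\le\phi_{t+1}H_{t+1}-\mathbb EV_{x_t}(h)+3\,\mathbb E\big[8Lw_{x_t}^2+2b_Le'_{x_t}\big].$$

Sum over $t$ and use $H_{T+1}=0$, (1), and (8). The result is $\mathcal V(h)\le6b_L^2+\frac12\mathcal V(h)+720b_L^2$, which proves (7).

*Step 4: Summing over scales.* Let $\kappa=\max\{1,\sqrt{ST/N}\}\le T$, and let $L_0$ be the least power of two that is at least $\kappa$. With $L$ running over powers of two,

$$D=h^{L_0}+\sum_{L_0\le L<\bar L}(D^L-D^{2L})+D^{\bar L}.\tag{9}$$

For the first term, Lemma 2, Cauchy–Schwarz, and (7) give

$$\mathcal E(h^{L_0})\le C\ell\kappa b_{L_0}\le C\ell W\kappa^{3/2}.\tag{10}$$

For the other terms, consider recursion (5) with an arbitrary set $B$ of at most $N$ pairs and arbitrary pinned values in $[-1,1]$. Since $\Delta$ and $w$ are nonrandom, its solution is adapted. It is also 1-Lipschitz in the pinned values, of which there are at most $q_L=N+S\lfloor T/L\rfloor$. There are at most $(ST+1)^N\le e^{q_L\ell}$ choices of $B$.

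Lemma 3 thus applies to $D^L-D^{2L}$ with $q=q_L$, and to $D^{\bar L}$ with $q=N$. A trajectory has at most $T\le q$ triples, so averaging over trajectories gives, in both cases,

$$\mathcal E(f)\le\lambda\mathcal V(f)+\frac{10q\ell}{\lambda N}.\tag{11}$$

The array $D^L-D^{2L}=h^{2L}-h^L$ has norm at most $b_{2L}$, and (7) bounds its $\mathcal V$ by $Cb_L^2$. Taking $\lambda=1/(2b_{2L})$ in (11) and summing two geometric series,

$$\sum_{L_0\le L<\bar L}\mathcal E(D^L-D^{2L})\le C\ell\sum_{L_0\le L<\bar L}b_L\Big(1+\frac{\kappa^2}L\Big)\le C\ell\big(b+W\kappa^{3/2}\big).\tag{12}$$

For the last term, put $F=D+b/2\in[0,b]$. Along $\pi$, (3) gives $F_t(s)\le P_xF_{t+1}+w_x+e_x(D)$. Thus $F_t(s)^2-(P_xF_{t+1})^2\le2b(w_x+e_x(D))$, and telescoping yields

$$\mathcal V(D)\le2b^2+2b\,\mathcal E(D).$$

Since $D^{\bar L}=D-h^{\bar L}$, we have $\|D^{\bar L}\|\le2b$ and $\mathcal V(D^{\bar L})\le Cb^2+4b\,\mathcal E(D)$. Taking $\lambda=1/(8b)$ in (11) gives

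$$\mathcal E(D^{\bar L})\le\tfrac12\mathcal E(D)+C\ell b.\tag{13}$$

Combining (9), (10), (12), and (13), we obtain $\mathcal E(D)\le C\ell W(\sqrt T+\kappa^{3/2})\le C\ell^{3/2}\Psi(N)$. The theorem follows from (4). □

### A.2. Proofs of Section 5.2

We describe MDPs with known deterministic rewards in $[-1/2,1/2]$. Adding $1/2$ to every reward changes neither the optimal policies nor the losses.

There are three absorbing states, called *win*, *lose*, and *neutral*. In each of the last $R=\lfloor T/2\rfloor$ epochs, win pays $1/2$ and lose pays $-1/2$. Unspecified rewards are zero, and unspecified transitions lead to neutral. Where we describe one deterministic move, every action makes that move. Where we describe two actions, any further action pays $-1/2$ and leads to neutral.

A *track* consists of $K$ trials at consecutive epochs, ending by epoch $T/2$. It has a known amplitude $\gamma\le1$ and unknown parameters $z_1,\dots,z_K\in[-1,1]$. At trial $j$, action $a\in\{-1,1\}$ leads to win with probability $(1+a\gamma z_j)/(2K)$ and to lose with probability $(1-a\gamma z_j)/(2K)$. Otherwise the process goes to the next trial, or to neutral after the last one.

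The optimal value of the track is

$$\frac{\gamma R}{2K}\sum_{j=1}^K\Big(1-\frac1K\Big)^{j-1}|z_j|=U\sum_{j=1}^K\omega_j|z_j|,\qquad U=\frac{\gamma R}2\Big[1-\Big(1-\frac1K\Big)^K\Big],\tag{14}$$

where $\sum_j\omega_j=1$ and $0\le\omega_j\le2/K$.

The $2N$ informative observations at a trial with parameter $z$ have likelihood ratio

$$\prod_{i=1}^{2N}(1+\gamma z\zeta_i)\tag{15}$$

with respect to parameter zero. Here $\zeta_i$ is $a$ for a win, $-a$ for a loss, and zero otherwise. Under parameter zero, these variables are independent with mean zero and variance $1/K$.

The first lemma is the standard lower bound for finding one policy. The second hides the value of a track.

**Lemma 4.** *If $S,T\ge16$, $A\ge2$, $\alpha\le1/4$, and $N\ge T$, every $(\epsilon,\alpha)$-valid procedure has $\epsilon\ge c\sqrt{T^3/N}$.*

*Proof.* Use one track starting at epoch 1, with $K=\lfloor T/2\rfloor$, $\gamma=\sqrt{K/N}/20$, and independent uniform signs $z_j$. By (15), the observations at a trial have chi-square divergence at most $e^{1/200}-1$ from their law at parameter zero. Their laws under the two signs are therefore within $1/10$ in total variation.

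Select a member of $\mathcal C$ by a fixed rule, using a default policy if $\mathcal C$ is empty. At each trial it takes the wrong action with probability at least $0.45$. With probability at least $0.35>\alpha$, it is then wrong at a tenth of the trials or more. Each mistake costs at least $\gamma R/(3K)$, so $\epsilon\ge\gamma R/30$. □

**Lemma 5.** *For every integer $m\ge2$, there are distributions $\nu_+$ and $\nu_-$ on $[-1,1]$ such that:*

(i) *the mean of $|z|$ under $\nu_\pm$ is $\mu\pm\delta$, with $\delta\ge1/(4m^2)$;*

(ii) *if $\gamma^2=K/(2N)$, the laws of the observations at a trial under $z\sim\nu_+$ and $z\sim\nu_-$ are within $2^{1-m}$ in total variation.*

*Proof.* Let $X$ be binomial with parameters $2m$ and $1/2$, and put $z=X/m-1$. Take the two laws of $z$ conditional on the parity of $X$. The difference between the conditional means of a function $\varphi(X)$ is, up to sign,

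$$2^{1-2m}\sum_i(-1)^i\binom{2m}i\varphi(i).$$

This is a multiple of a finite difference of order $2m$, so the moments of $z$ agree below order $2m$.

For $\varphi(i)=|i/m-1|$, the second forward difference is $2/m$ at $i=m-1$ and zero elsewhere. The two means of $|z|$ therefore differ by $\binom{2m-2}{m-1}/(m4^{m-1})\ge1/(2m^2)$. Calling the law with the larger mean $\nu_+$ proves (i).

For (ii), expand (15) in powers of $z$. Under parameter zero, the coefficients are orthogonal, and that of $z^j$ has second moment $\binom{2N}j(\gamma^2/K)^j\le1/j!$. The two averaged likelihood ratios thus have squared $L^2$ distance at most $4\sum_{j\ge2m}1/j!\le8/(2m)!$. Total variation is at most half the $L^2$ distance, which proves (ii). □

**Proof of Theorem 2.** Set

$$m=\lceil\log_2(ST)\rceil+10,\qquad k=400m^2,\qquad n=\Big\lfloor\frac{S-4}4\Big\rfloor\ge\frac S8,$$

$$K=\left\lfloor\min\Big\{\frac T8,\ \frac1{20k}\sqrt{\frac{ST}N}\Big\}\right\rfloor,\qquad\bar\kappa=\min\Big\{T,\sqrt{\frac{ST}N}\Big\}.$$

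Then $\Psi(N)=TN^{-1/2}(\sqrt T+\bar\kappa^{3/2})$. If $K<1600^2m^9$, we have $\bar\kappa^{3/2}\le\sqrt T\,\bar\kappa\le Cm^{11}\sqrt T$, and Lemma 4 suffices. Assume therefore that $K\ge1600^2m^9$.

Let $H=K\lfloor T/(4K)\rfloor\in[T/8,T/4]$ and $p=K/H$. The choice of $K$ and the assumption $N\ge T^3$ give

$$KNp\le\frac n{6k^2},\qquad\frac n{k^2}\ge24K^2T^2.\tag{16}$$

Take $\gamma^2=K/(2N)$, $U$ from (14), and $\mu,\delta$ from Lemma 5. Then $cT\sqrt{K/N}\le U\le1/4$. Put $g=mU\delta/k$.

*Step 1: A random MDP.* Divide epochs $1,\dots,H$ into blocks of length $K$. Each block has $n$ tracks. Each track receives an independent uniform sign $\theta$, and its $K$ parameters are drawn independently from $\nu_\theta$.

A *ticket* is a pair $(t,j)$ with $t\le H$ and $j\le n$. It carries a list of $k$ tracks, drawn independently and uniformly from those of the block containing $t$. Its *score* is the sum of the signs on its list. It is *good* if its score is at least $2m$.

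The process starts at a state called the *hub* and moves as follows.

- At the hub in epoch $t\le H$, the DM may *stop* and move to neutral, or *search* with reward $-pg/8$.
- A search stays at the hub with probability $1-p$. Otherwise it draws $j$ uniformly. It moves to *offer state* $j$ if $(t,j)$ is good, and to *blank state* $j$ if not.
- A blank state returns to the hub.
- At offer state $j$ in epoch $t+1$, the DM may *decline* and return to the hub, or *accept* with reward $-U\mu$. Acceptance draws a uniform entry $i$ from the list of $(t,j)$ and moves to *waiting state* $i$. These actions are defined whether or not the ticket is good.
- Waiting state $i$ stays in place, except at epochs $K+2,2K+2,\dots,H+2$. At epoch $bK+2$ it moves to track $i$ of block $b$, whose trials occupy the next $K$ epochs.

Tracks of different blocks run at different times and share $n$ states. The construction thus uses $4n+4\le S$ states. The last trial occurs at epoch $H+K+2\le T/2$.

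*Step 2: Two MDPs with the same observations.* Draw an MDP $M$ as above, together with its observations. Call a ticket *seen* if it is drawn in a simulated search. Call a track *touched* if it is on the list of a seen ticket. The touched tracks are determined by the lists and the ticket draws, which are independent of the signs.

Construct $M'$ with the same lists. Keep the sign of every touched track and reverse all other signs. Given the lists and ticket draws, the new signs are again independent and uniform.

Use the same ticket draws and acceptance draws for the observations of $M'$. Every seen ticket keeps its score, so the observations agree outside the tracks. Independently at each trial, couple the observations maximally given the two signs. Then draw each model's parameter from its conditional law given that model's sign and observations.

Each of $M$ and $M'$, together with its observations, has the law specified in Step 1. By Lemma 5, all observations agree except with probability $nH2^{1-m}\le2^{-9}$.

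*Step 3: Optimal policies of $M'$.* By (14) and Hoeffding's inequality, every track of $M'$ has value within $U\delta/k$ of $U(\mu+\delta\theta')$, where $\theta'$ is its sign. The failure probability is at most $2ST\exp(-K\delta^2/k^2)\le2STe^{-m}\le2^{-9}$. On this event, every ticket satisfies

$$\Big|\text{value of accepting in }M'-\frac{U\delta}k\cdot\text{score in }M'\Big|\le\frac{U\delta}k.\tag{17}$$

Next we show that many tickets are good. A sum of $k$ fair signs has point probabilities at most $1/\sqrt k$, so it is at least $2m$ with probability at least $0.45$. The mean sign in a block is within $1/(10k)$ of zero, except with probability $2\exp(-n/(200k^2))$. Given such signs, the signs on a list are within $0.05$ in total variation of $k$ fair signs. Tickets are then independently good with probability at least $0.4$.

By Hoeffding's inequality and (16), with probability at least $0.99$, every epoch $t\le H$ has at least $n/4$ good tickets in $M'$.

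On these events, accepting a good ticket is worth at least $g$ by (17). The hub has nonnegative value because stopping is available. Searching is therefore worth at least $-pg/8+pg/4>0$. It follows that every optimal policy of $M'$ searches at the hub at all epochs $t\le H$. By (17), it also declines every ticket whose score in $M'$ is at most $-2$.

*Step 4: These policies fail in $M$.* Call a ticket *exceptional* if it is seen or at least $m$ entries of its list are touched. A ticket that is good in $M$ and not exceptional has score at most $-2m+2(m-1)=-2$ in $M'$. It is therefore declined.

A fixed ticket is seen with probability at most $Np/n$. The number of ticket draws in its block is binomial with mean $KNp$. By (16) and Chernoff's bound, this number exceeds $n/k^2$ with probability at most $2^{-n/k^2}$. When it does not, the other seen tickets touch at most $n/k$ tracks of the block. The fixed ticket's list is independent of that set, and so has at least $m$ entries in it with probability at most $\binom km k^{-m}\le1/m!$.

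Let $Y$ be $p/n$ times the number of exceptional tickets. Since $Hp=K$, the mean of $Y$ is at most

$$K\Big(\frac{Np}n+2^{-n/k^2}+\frac1{m!}\Big)\le\frac1{100}.$$

Thus $Y\le1/2$ with probability at least $0.98$.

On all the preceding events, run any optimal policy $\pi'$ of $M'$ in $M$, starting at the hub in epoch 1. It can accept only an exceptional ticket, which it does with probability at most $Y\le1/2$. After acceptance its expected reward is at most $U$. If it never accepts, it searches at least $H/2$ times, pays at least $Kg/16$, and gains nothing. Its value in $M$ is therefore at most

$$-\frac{Kg}{32}+\frac U2\le-\frac{Kg}{64},$$

where we used $K\ge32k/(m\delta)$. Stopping has value zero, so the loss of $\pi'$ in $M$ is at least $Kg/64$.

*Step 5: Conclusion.* Run the procedure on both sets of observations with the same internal randomness. Its guarantee fails in $M$ or in $M'$ with probability at most $2\alpha\le1/2$. The events of Steps 2–4 fail with total probability below $0.1$.

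There is consequently an outcome on which all of them hold. On it, the two runs return the same set. This set contains an optimal policy of $M'$, and all its members have loss at most $\epsilon$ in $M$. Since $g\ge cU/m^3$ and $K\ge c\bar\kappa/m^2$,

$$\epsilon\ge\frac{Kg}{64}\ge\frac{c\,T\bar\kappa^{3/2}}{m^6\sqrt N}.$$

Together with Lemma 4, this proves the theorem. Both arguments use known rewards and require only that $\mathcal C$ contain one optimal policy. □

**Proof of Corollary 1.** For $\Lambda\ge1$, we have $\Psi(\Lambda n_\epsilon)\le2\epsilon/\sqrt\Lambda$. Taking $\Lambda=C\log^3(SAT/(\alpha\epsilon))$ in Theorem 1 gives the upper bound.

For the lower bound, a valid procedure remains valid at any larger sample size, because it can discard observations. If $N^*\ge T$, Lemma 4 gives $N^*\ge cT^3/\epsilon^2$. If $N^*<T$, the same lemma at sample size $T$ gives $cT\le\epsilon\le1$. Then $T^3/\epsilon^2$ is bounded by a constant, and the same inequality holds.

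Hence $N'=\max\{N^*,T^3\}\le CN^*$. Theorem 2 gives $\Psi(N')\le C\epsilon\log^{11}(ST)$. Solving this inequality for $N'$ yields $N'\ge c\,n_\epsilon/\log^{22}(ST)$. □
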